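# Smoothness of the Moreau-Yosida Regularization and the Oracle Complexity of Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable metric proximal methods are designed to converge superlinearly when the Moreau-Yosida regularization of the objective is smooth. Their known rates count proximal steps. We count calls to the value-and-subgradient oracle, and show that smoothness is then not enough. In each dimension $N\ge3$, every deterministic method converges at best linearly on some convex function whose regularization is $C^\infty$ with a positive definite Hessian. For randomized methods the same holds with probability greater than $1/2$. Analyticity changes the answer. One deterministic, conceptual method reaches the error $\exp(-cn\log n)$ after $n$ calls, for large $n$, on every finite convex function with a unique minimizer near which the regularization is real analytic. Here $c>0$ depends on the function. No deterministic method improves the order $n\log n$ on this class.

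**Key-words:** Bundle methods, convex optimization, lower complexity bounds, Moreau-Yosida regularization, proximal point, superlinear convergence.

## 1. Introduction

Our subject is the problem

$$\bar f:=\min\{f(x):x\in\mathbb R^N\},\tag{1}$$

where $f$ is convex, finite everywhere, and has a minimizer $\bar x$. The Euclidean norm is $|\cdot|$, and $B(c,r)$ is the closed ball of center $c$ and radius $r$. The *Moreau-Yosida regularization* of $f$ is

$$f^p(z):=\min_x\{f(x)+\tfrac12|x-z|^2\}.\tag{2}$$

The minimum is attained at the *proximal point* $p(z)$. The map $p$ is nonexpansive, $\nabla f^p(z)=z-p(z)$, and $f^p$ has the same minimizers and minimal value as $f$.

Bonnans, Gilbert, Lemaréchal and Sagastizábal [3] studied how (2) could carry the speed of quasi-Newton methods over to nonsmooth problems. Their starting point is that BFGS, applied to $f^p$, is superlinear in the favorable case where $f^p$ has a Lipschitz Hessian, nonsingular at $\bar x$. They asked what becomes of this property when $p$ must be approximated, for instance by a bundle method.

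Later work made the *outer* iterations superlinear with approximate proximal points [5], [12], [14], and characterized the existence of $\nabla^2f^p$ [10]. The $\mathcal{VU}$-algorithm [13] has superlinearly convergent serious steps. These rates leave out the inner work. Superlinear rates that include it are known in other settings: in one dimension [8], for sharp semismooth problems with known optimal value [4], and for finite max-functions with higher-order oracles [6].

We ask whether smoothness of $f^p$ is by itself enough for superlinear convergence when every oracle call counts. We allow all methods of the following form.

- **Black-Box Pattern (BB):**

STEP 0: Choose $x_1$ and set $n=1$.

STEP 1: Call the oracle, which returns $f(x_n)$ and one subgradient $g_n\in\partial f(x_n)$.

STEP 2: Choose $x_{n+1}$ as an arbitrary function of the answers received so far. Increase $n$ by 1 and go to Step 1.

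Memory and exact arithmetic are free. A *randomized* method may also use a random seed, its rules being measurable. The error after $n$ calls is

$$e_n:=\min_{i\le n}f(x_i)-\bar f,\tag{3}$$

and convergence is *superlinear* if $e_n^{1/n}\to0$. A linear rate needs no smoothness: the center-of-gravity method achieves one, given a ball containing $\bar x$ [15].

Our main result is negative. For $N\ge3$, no method of the form (BB) is superlinear on all functions whose regularization is $C^\infty$ with a positive definite Hessian (Theorem 2.5). In the three-dimensional examples,

$$f^p(x)=\bar f+\tfrac12|x-\bar x|^2+O(|x-\bar x|^m)\quad\text{for every }m.$$

Thus even the plain iteration $x\mapsto p(x)$ converges with infinite order. Nevertheless $e_n\ge\gamma^n$ for the given deterministic method, with an absolute constant $\gamma>0$. No choice of metric, update formula or stopping test can avoid this.

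The second result is positive. If $\bar x$ is unique and $f^p$ is *real analytic* near $\bar x$, a single deterministic method achieves $e_n\le\exp(-cn\log n)$ for large $n$ (Theorem 3.4). The Hessian may be singular, and $f$ need not be piecewise smooth. The order $n\log n$ is optimal for deterministic methods (Proposition 3.5).

REMARK 1.1. Resisting oracles, and the nested cones by which they force bisection, come from Nemirovsky and Yudin [15]. There the slopes decay geometrically with the number of calls. A regularization as above requires them to decay more slowly than any geometric sequence, and the main task of Section 2 is to restore the slope that bisection uses up. The counterexamples of [2] and [16] are of a different kind, being directed at particular algorithms. □

Section 2 treats infinitely differentiable regularizations and Section 3 analytic ones. The two sections are independent. Section 4 lists what remains open.

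## 2. Infinitely Differentiable Regularizations

We work in $\mathbb R^3$ and write $x=(\xi,y)$ with $\xi=(s,t)$. The hard function is an infinite nest of blocks.

The idea of a block is as follows. A gentle slope pushes the height $y$ down onto a steep, almost horizontal floor. Above the floor stands a wedge, whose position in $t$ can only be found by bisection. The floor is a shallow bowl with a small cone hidden in it. Finding this cone would give many digits of the solution at once. However, its position in $s$ is only signalled near the tip of the wedge, so the method must bisect first. Bisection wears down the slope of the wedge but hardly affects the floor, and the wedge of the next block is cut out of the floor.

### 2.1. One block

Fix an integer $k\ge3$. Put $\delta_i:=100^{-i}$, $Q:=k^4$ and, for $0\le j\le k$,

$$X_j:=\delta_{jk},\qquad \alpha_j:=\delta_{k+1}(1000Q)^{-j},\qquad \nu_j:=\delta_{k^2+j},\qquad\theta:=\nu_k\alpha_kX_k.\tag{4}$$

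Then

$$X_{j+1}=100\,\alpha_0X_j,\qquad \frac{X_{j+1}}{X_j}\le\frac{\alpha_{j+1}}{\alpha_j}=\frac1{1000Q}.\tag{5}$$

The block has $k$ *rounds* $j=0,\dots,k-1$. Round $j$ consists of the *steps* $i=jk+1,\dots,(j+1)k$. Starting from $t_0=s_0=0$, one *digit* is chosen at each step and another at the end of each round:

$$t_i\in t_{i-1}+\{0,\,30\delta_i,\,60\delta_i\},\qquad s_{j+1}\in s_j+\frac{X_j}{2Q}\{0,1,\dots,Q\}.\tag{6}$$

For $0\le j\le k$, let

$$c_j:=(s_j,t_{jk}),\qquad h_j(\xi):=\sqrt{X_j^2+|\xi-c_j|^2}.$$

Starting from $\ell_0:=0$, define $R_j:=\ell_j+\alpha_jh_j$, and let $\ell_{j+1}$ be the affine function tangent to $R_j$ at $c_{j+1}$. Set $y_j:=\ell_j(c_j)$ and $a:=(c_k,y_k)$.

The *pieces* of the block are the following functions, where $j<k$ and $i$ belongs to round $j$:

$$\begin{aligned}
A_j(x)&:=R_j(\xi)-y,\\
B_j(x)&:=\nu_j\,(y-\ell_j(\xi)-4\alpha_jX_j),\\
H_i(x)&:=\delta_i\,(|t-t_i|-(y-y_j)-2\delta_i),\\
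Z(x)&:=\max\{\alpha_k|\xi-c_k|-(y-\ell_k(\xi)),\ \nu_k(y-\ell_k(\xi))\}.
\end{aligned}$$

Let $P$ be the maximum of all the pieces. For $i$ in round $j$, let $P^i$ be the maximum of $A_0,\dots,A_j$, $B_0,\dots,B_j$ and $H_1,\dots,H_i$. It depends only on the digits chosen up to step $i$. Finally, put

$$\sigma(x):=\max\{|\xi|-y,\ \nu_0y\}\ge0.$$

We record some estimates, valid for $i\le i'$ and $j\le l$. Summing (6) gives

$$|t_{i'}-t_i|\le0.61\,\delta_i,\qquad|c_l-c_j|\le0.8\,X_j.\tag{7}$$

Hence $h_{j+1}\le2h_j$. By the Cauchy-Schwarz inequality, every tangent of $h_j$ is bounded by $h_j$ in absolute value, so $|\ell_{j+1}-\ell_j|\le\alpha_jh_j$. Summing again,

$$|\ell_l-\ell_j|\le2\alpha_jh_j,\qquad R_l\le\ell_j+2\alpha_jh_j,\qquad|\nabla\ell_j|,\,|\nabla R_j|\le2\alpha_0.\tag{8}$$

Evaluating at $c_l$, we obtain

$$|y_l-y_j|\le5\alpha_0X_j\le X_{j+1}.\tag{9}$$

**LEMMA 2.1.** *For any choice of the digits:*

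(i) *the pieces are convex and 2-Lipschitz, and $0\le Z\le P\le3\sigma+1$;*

(ii) *$P(a)=0$, $|a|\le1$, and $\{P\le\theta\}\subset B(0,2)$.*

*Proof.* (i) Only the last inequality needs comment. By (7)–(9), $H_i$ and $R_j-y$ are at most $\sigma+1$. Also

$$\nu_j(y-\ell_j(\xi))\le\nu_j\bigl(2y+(|\xi|-y)+1\bigr)\le3\sigma+1.$$

The bounds on $R_j-y$ and $\nu_j(y-\ell_j)$ hold for $j=k$ as well, and so cover $Z$.

(ii) We have $Z(a)=0$. From (7) and (9), $|a|\le1$ and $H_i(a)\le0$. From (8), $y_k-\ell_j(c_k)\le2\alpha_jh_j(c_k)\le4\alpha_jX_j$, so $B_j(a)\le0$. Since $\nabla^2h_j\preceq I/X_j$, (5) and (7) give

$$R_j(c_k)\le\ell_{j+1}(c_k)+\alpha_jX_{j+1}^2/X_j\le\ell_{j+1}(c_k)+\alpha_{j+1}X_{j+1}\le R_{j+1}(c_k).$$

Thus $R_j(c_k)\le R_{k-1}(c_k)=y_k$ for $j<k$, that is, $A_j(a)\le0$.

Finally, $Z(x)\le\theta$ implies $|y-\ell_k(\xi)|\le\alpha_kX_k$ and $|\xi-c_k|\le2X_k$. Hence $|x-a|\le1$. □

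We say that $x=(s,t,y)$ is *screened at step $i$* of round $j$ if

$$\bigl|\,|t-t_i|-|y-y_j|\,\bigr|\ge15\delta_i\tag{10}$$

and

$$|s-s_{j+1}|\ge X_j/(4Q).\tag{11}$$

Condition (10) says that $t_i$ is at distance at least $15\delta_i$ from both numbers $t\pm(y-y_j)$. Given $x$, at least one of the three choices of $t_i$ therefore satisfies it. Condition (11) excludes at most one of the $Q+1$ choices of $s_{j+1}$.

**LEMMA 2.2.** *If $x$ is screened at step $i$, then $P(x)\ge\theta$ and $P=P^i$ on $B(x,\theta)$.*

*Proof.* All functions are evaluated at $x$. Put $m:=\max\{A_j,B_j,H_i\}$ and $\omega:=|t-t_i|-(y-y_j)$. By (10), $|\omega|\ge15\delta_i$. We first show that

$$m\ge\nu_j\alpha_jX_j.\tag{12}$$

If $\omega\ge15\delta_i$, then $H_i\ge13\delta_i^2\ge\nu_jX_{j+1}$, which suffices. Otherwise $y-y_j\ge15\delta_i\ge1500\alpha_0X_j$. If $y-\ell_j\ge5\alpha_jX_j$, then $B_j$ gives (12). If not, the bound $|\nabla\ell_j|\le2\alpha_0$ forces $|\xi-c_j|\ge6X_j$, and so $A_j\ge\alpha_jX_j$. This proves (12).

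We now bound the pieces that do not occur in $P^i$.

*The wedges.* For $i'>i$, (7) and (9) give $H_{i'}\le\delta_{i'}(\omega+2\delta_i)$. This is negative if $\omega\le-15\delta_i$, and at most $H_i/2$ if $\omega\ge15\delta_i$. Hence $H_{i'}\le m/2$.

*The gentle slopes.* By (12), $y-\ell_j=B_j/\nu_j+4\alpha_jX_j\le5m/\nu_j$. For $j<l\le k$, (8) gives

$$y-\ell_l\le y-\ell_j+2\alpha_jh_j=3(y-\ell_j)+2A_j\le17m/\nu_j.$$

Hence $\nu_l(y-\ell_l)\le m/2$. This bounds the later $B_l$ and the second term of $Z$.

*The floors.* Let $r:=|\xi-c_{j+1}|$. By (11), $r\ge X_j/(4Q)\ge X_{j+1}$. On $B(c_{j+1},X_j)$ we have $\nabla^2h_j\succeq I/(12X_j)$. Using convexity outside this ball, we get

$$R_j-\ell_{j+1}\ge\frac{\alpha_jr}{24}\min\Bigl\{\frac r{X_j},1\Bigr\}\ge\frac{\alpha_jr}{96Q}\ge10\,\alpha_{j+1}r.$$

For $j<l\le k$, (8) gives $R_l-\ell_{j+1}\le2\alpha_{j+1}h_{j+1}\le4\alpha_{j+1}r$. Hence $R_l-y\le A_j-\alpha_{j+1}X_{j+1}$. This bounds the later $A_l$ and the first term of $Z$.

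Both $m/2$ and $\alpha_{j+1}X_{j+1}$ exceed $10\theta$. So $P(x)\ge\theta$, and every piece not in $P^i$ is at most $P^i(x)-10\theta$ at $x$. The Lipschitz bound of Lemma 2.1 completes the proof. □

### 2.2. Nesting the blocks

Take one block for each $k\ge3$, with arbitrary digits, and denote its data by $P_k,Z_k,\sigma_k,\theta_k,a_k$. The symbols $\alpha_k,\nu_k,c_k,\ell_k$ now always refer to block $k$.

Let $\varphi_k$ be an even $C^\infty$ probability density supported in $B(0,\theta_k/100)$, obtained by scaling a fixed one. Set

$$\tilde P_k(x):=(P_k*\varphi_k)(x)+\frac{\theta_k}{100}\sqrt{1+|x|^2}.$$

This function is $C^\infty$ and 3-Lipschitz, and its Hessian is positive definite. Within a block, $|x|\le3\sigma(x)/\nu_0$. Jensen's inequality and Lemma 2.1 therefore give

$$P_k\le\tilde P_k\le4\sigma_k+2,\qquad\tilde P_k\le\theta_k/16\ \text{ on }B(a_k,\theta_k/100).\tag{13}$$

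We pass from the coordinates of block $k$ to those of block $k+1$ by the affine map

$$\Phi_k(\xi,y):=\theta_k^{-3}\bigl(\alpha_k(\xi-c_k),\ y-\ell_k(\xi)\bigr).$$

It sends $a_k$ to $0$. Its linear part has singular values between $\theta_k^{-3}\alpha_k/3$ and $2\theta_k^{-3}$. Since also $\delta_{(k+1)^2}\le\nu_k$, we have

$$\theta_k^3\,\sigma_{k+1}\circ\Phi_k\le Z_k\le P_k,\qquad\Phi_k^{-1}(B(0,2))\subset B(a_k,\theta_k/200).\tag{14}$$

Starting from $T_3:=\mathrm{id}$, $w_3:=1$ and $v_3:=0$, define

$$T_{k+1}:=\Phi_k\circ T_k,\qquad w_{k+1}:=w_k\theta_k^3/8,\qquad v_{k+1}:=v_k+w_k\theta_k/8,$$

$$F_k:=v_k+w_k\,\tilde P_k\circ T_k.$$

The Lipschitz constant of $F_k$ is at most $3\cdot4^{3-k}$.

We glue these functions with the usual regularized maximum. Fix an even convex $C^\infty$ function $\chi$ with $\chi(\tau)=|\tau|$ for $|\tau|\ge1$. With $\eta_k:=w_k\theta_k/16$, let

$$M_k(\tau,\tau'):=\tfrac12\bigl(\tau+\tau'+\eta_k\,\chi((\tau-\tau')/\eta_k)\bigr).$$

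This function is convex, and its partial derivatives are nonnegative with sum 1. It dominates $\max\{\tau,\tau'\}$, with equality when $|\tau-\tau'|\ge\eta_k$. Put

$$f_3:=F_3,\qquad f_{k+1}:=M_k(f_k,F_{k+1}),\qquad f:=\sup_kf_k,$$

$$D_k:=\{x:P_k(T_kx)\le3\theta_k/4\},\qquad U_k:=\{x:|T_kx-a_k|<\theta_k/100\}.$$

**LEMMA 2.3.** *The function $f$ is convex and 3-Lipschitz. Moreover:*

(i) *$f=f_k$ outside $D_k$;*

(ii) *$D_{k+1}\subset U_k\subset D_k$, and for $k\ge4$, $f=M_k(F_k,F_{k+1})$ on $U_{k-1}\setminus D_{k+1}$;*

(iii) *the sets $D_k$ shrink to a point $\bar x$, with $\partial f(\bar x)=\{0\}$ and $\bar f\le v_k+w_k\theta_k/4$ for all $k$.*

*Proof.* We claim that

$$F_l\le v_k+w_k\bigl(\tfrac14\theta_k+\tfrac12P_k\circ T_k\bigr)\qquad\text{for }l>k.\tag{15}$$

Consider the bound $F_l\le v_k+w_k(4\sigma_k\circ T_k+2)$. It holds for $k=l$ by (13). If it holds for $k+1$, then (14) yields (15) for $k$. By Lemma 2.1 (i), this in turn yields the bound for $k$. The claim follows by downward induction.

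Outside $D_k$, (15) gives $F_l\le F_k-2\eta_k\le f_k-\eta_{l-1}$ for all $l>k$. This proves (i). The $f_k$ are convex, 3-Lipschitz and nondecreasing in $k$. As $f$ is finite outside $D_3$, it is convex and 3-Lipschitz too.

The inclusions in (ii) follow from (13), (14) and Lemma 2.1 (ii). On $U_k$ we have $F_k\le v_k+\eta_k$, while $F_{k+1}\ge v_k+2\eta_k$ everywhere. By induction, $f_{k+1}=F_{k+1}$ on $U_k$. Together with (i), this proves (ii).

The compact sets $D_k$ are nonempty and nested. Their diameters tend to zero, since each $\Phi_k^{-1}$ contracts distances by a factor less than $1/2$. Let $\bar x$ be their common point. On $U_k$, the function $f$ is built from $F_{k+1},F_{k+2},\dots$ only, so its Lipschitz constant there tends to zero. Hence $\partial f(\bar x)=\{0\}$. Finally,

$$\bar f=\lim_lF_l(\bar x)=\lim_lv_l\le v_k+w_k\theta_k/4.\qquad\square$$

### 2.3. Smoothness of the regularization

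What matters now is the difference between two orders of magnitude:

$$\log(1/\theta_k)\asymp k^2,\qquad\log(1/\alpha_k)=O(k\log k).$$

The first measures the change of scale from one block to the next. The second measures the distortion, and is negligible in comparison.

**PROPOSITION 2.4.** *For any choice of the digits, $f$ is strictly convex and $C^1$. Its regularization is $C^\infty$ on $\mathbb R^3$, with an everywhere positive definite Hessian. The function $f^p-\bar f-\frac12|\cdot-\bar x|^2$ vanishes at $\bar x$ together with all its derivatives.*

*Proof.* By Lemma 2.3 (i), $f$ is $C^\infty$ with a positive definite Hessian away from $\bar x$. By (iii), it is differentiable at $\bar x$. Hence it is strictly convex and $C^1$.

Let $E_k:=\prod_{3\le l<k}\theta_l^3$, so that $\log(1/E_k)\asymp k^3$. The numbers $E_{k\pm1}$, $w_k$ and $\eta_k$ are all $E_k^{1+o(1)}$, and $\theta_k=E_k^{o(1)}$. The singular values of the linear part of $T_k$ lie between $E_k^{-1}e^{-O(k^2\log k)}$ and $2^kE_k^{-1}$. They are therefore $E_k^{-1+o(1)}$.

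Let $x\in U_{k-1}\setminus U_k$ and $r:=|x-\bar x|$. Then $|T_{k-1}x-T_{k-1}\bar x|\le1$, and (14) gives $|T_kx-T_k\bar x|\ge\theta_k/200$. Thus $r=E_k^{1+o(1)}$.

For $l\in\{k,k+1\}$ it follows that $|T_lx|\le r^{-o(1)}$. The square root term in $\tilde P_l$ then gives $\nabla^2\tilde P_l(T_lx)\succeq r^{o(1)}I$. Also $|D^j\tilde P_l|\le C_j\theta_l^{1-j}$ and $|D^jM_k|\le C_j\eta_k^{1-j}$ for $j\ge1$. Lemma 2.3 (ii) and the chain rule now yield, for each fixed $j\ge1$ and as $x\to\bar x$,

$$|D^jf(x)|\le r^{1-j-o(1)},\qquad\nabla^2f(x)\succeq r^{-1+o(1)}I.\tag{16}$$

For the second bound, note that the Hessian of $M_k(F_k,F_{k+1})$ dominates a convex combination of $\nabla^2F_k$ and $\nabla^2F_{k+1}$.

The map $\nabla f$ is continuous and injective, hence a homeomorphism onto an open set containing $0$. Its inverse $\Gamma$ is $C^\infty$ away from $0$. Consider the map $e\mapsto\nabla f(x+re)$ at $e=0$. By (16), each of its derivatives, and the inverse of its Jacobian, is bounded by $r^{-o(1)}$. The derivatives of its inverse are polynomials in these quantities. Therefore

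$$|D^j\Gamma(\nabla f(x))|\le r^{1-o(1)}\qquad(j\ge1).$$

So all derivatives of $\Gamma$ tend to zero at the origin. Consequently $\Gamma$ is $C^\infty$, and its Taylor series at $0$ is the constant $\bar x$.

The gradient $\nabla f^p$ is the inverse of $g\mapsto g+\Gamma(g)$, whose Jacobian $I+D\Gamma$ is symmetric and positive definite. The inverse function theorem gives the remaining assertions. □

### 2.4. The lower bound

Let $\mathcal F_N$ be the class of convex $C^1$ functions on $\mathbb R^N$ that have a minimizer and whose regularization is $C^\infty$ with an everywhere positive definite Hessian.

**THEOREM 2.5.** *There is an absolute constant $\gamma\in\,]0,1[$ such that, for every $N\ge3$:*

(i) *for every deterministic method* (BB), *there is $f\in\mathcal F_N$ with $e_n\ge\gamma^n$ for all $n\ge1$;*

(ii) *for every randomized method* (BB), *there is $f\in\mathcal F_N$ such that, with probability greater than $1/2$, $e_n\ge\gamma^{4n}$ for all large $n$.*

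*Proof.* Let $N=3$. By Proposition 2.4, any choice of the digits gives a member of $\mathcal F_3$. Number the steps of all the blocks consecutively.

Suppose that step number $\tau$ is step $i$ of block $k$, so that $\tau\ge k^3/27$. Suppose also that $T_kx$ is screened at this step. By Lemma 2.2, $x\notin D_k$, so $f=f_k$ near $x$. By the same lemma, $f_k$ does not change near $x$ if $P_k$ is replaced by $P_k^i$. We call the value and gradient computed with this replacement the *provisional answer* at $x$. It depends only on the digits chosen up to step $\tau$, and we have just seen that it is correct for a screened point. Furthermore, Lemma 2.3 (iii) gives

$$f(x)-\bar f\ge\tfrac34w_k\theta_k\ge e^{-Ck^3}\ge\gamma^\tau,\tag{17}$$

where $C$ is an absolute constant and $\gamma:=e^{-27C}$.

(i) At step number $n$, choose $t_i$ so that $T_kx_n$ satisfies (10), and return the provisional answer. At the end of a round, its $k$ queries exclude at most $k$ of the $Q+1$ values of $s_{j+1}$. Choose another one. Every query is then screened, so all the answers are those of the resulting $f$. Now apply (17).

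(ii) Draw the digits in order, uniformly and independently of each other and of the seed. At each step, test (10) for the pending query. If it holds, return the provisional answer and take the next query. Otherwise keep the query pending for the next step.

Each test succeeds with conditional probability at least $1/3$. So, almost surely, the first $n$ queries are answered within $4n$ steps for all large $n$.

At most $k$ queries are answered in a round, all before $s_{j+1}$ is drawn. The probability that (11) ever fails for an answered query is therefore at most

$$\sum_{k\ge3}\frac{k^2}{k^4+1}<0.4.$$

Outside this event, the simulated run is the true run on $f$, and (17) applies. By Fubini's theorem, some fixed choice of the digits has the stated property.

For $N>3$, add to $f$ half the squared norm of the other $N-3$ variables. This adds a quarter of that squared norm to $f^p$, and gives the method no information on the digits. □

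REMARK 2.6. Since $f$ is 3-Lipschitz in the first three variables, case (i) also gives $|x_n-\bar x|\ge\gamma^n/3$. In particular, if the serious steps of a deterministic bundle method converge superlinearly on the function constructed for it, then the number of null steps per serious step is unbounded. □

## 3. Analytic Regularizations

We now assume that $f$ has a unique minimizer $\bar x$ and that $f^p$ is real analytic near $\bar x$. Every convex function with a sharp minimum qualifies, since $f^p$ is then quadratic near $\bar x$. So does a maximum of analytic convex functions with a unique minimizer, affinely independent active gradients and positive multipliers. Another example is $|x|^{4/3}$ on the real line, for which the rank of $Dp$ is not locally constant.

The method reconstructs a Taylor polynomial of $f^p$ at a point slightly away from $\bar x$. There the nonsmoothness of $f$ is confined to subproblems with sharp minima, which we treat first.

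### 3.1. Sharp minima

Let $h$ be a finite convex function of at most $N$ variables. Suppose that, for some $\bar v$ and $0<\mu\le G$,

$$h(v)\ge h(\bar v)+\mu|v-\bar v|\ \text{ for all }v,\qquad h\text{ is }G\text{-Lipschitz on }B(\bar v,5).\tag{18}$$

Linearizations taken near $\bar v$ almost pass through $(\bar v,h(\bar v))$, a fact exploited in [4] and [8]. We need a version that is uniform in $h$. Fix a finite set $\mathcal E\subset B(0,2)$ that comes within $\mu/(4G)$ of every point of this ball.

- **Sharp Minimization (SM):**

STEP 0: Take $c_0$ with $|c_0-\bar v|\le1$. Set $r_0=1$ and $i=0$.

STEP 1: Call the oracle on $c_i+r_i\mathcal E$. Let $\check h$ be the maximum of these linearizations.

STEP 2: Let $c_{i+1}$ minimize $\check h$ on $B(c_i,r_i)$. Call the oracle there and set $r_{i+1}:=(h(c_{i+1})-\check h(c_{i+1}))/\mu$. Stop if $r_{i+1}=0$. Otherwise increase $i$ by 1 and go to Step 1.

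**LEMMA 3.1.** *Under* (18), *for $i\ge1$,*

$$h(c_i)-h(\bar v)\le\mu r_i,\qquad r_i\le(C/i)^{i/(N+1)},$$

*where $C$ depends only on $N$ and $G/\mu$. Thus* (SM) *finds $\min h$ with certified accuracy $e^{-L}$ in $O(L/\log L)$ calls, uniformly in $h$ for given $N,\mu,G$.*

*Proof.* Take $\bar v=0$ and $h(0)=0$. If $|c_i|\le r_i$, then $\check h(c_{i+1})\le0$, so $\mu|c_{i+1}|\le h(c_{i+1})\le\mu r_{i+1}$. This proves the first inequality by induction. The choice of $\mathcal E$ gives $h-\check h\le\mu r_i/2$ on $B(c_i,r_i)$. Hence $r_{i+1}\le r_i/2$.

Write $c_{i+1}=|c_{i+1}|e$ with $|e|=1$. Some point $v$ of Step 1 lies within $\mu r_i/(4G)$ of $r_ie$. Let $g$ be its subgradient and $\epsilon:=\langle g,v\rangle-h(v)\ge0$. Since $\langle g,v\rangle\ge3\mu r_i/4$, we have $\langle g,e\rangle\ge\mu/2$. Therefore

$$0\ge\check h(c_{i+1})\ge\tfrac\mu2|c_{i+1}|-\epsilon,$$

and so $\mu r_{i+1}\le(2G/\mu+1)\epsilon$.

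On the unit ball, the functions $h_\tau(\cdot):=h(\tau\,\cdot)/(G\tau)$, for $0<\tau\le4$, are 1-Lipschitz, take values in $[0,1]$, and are nondecreasing in $\tau$. Let $\Delta_i$ be the maximum there of $h_{4r_i}-h_{r_i/2}$. The subgradient inequality gives

$$\epsilon\le h(2v)-2h(v)\le3Gr_i\Delta_i.$$

Hence $r_{i+1}\le C\Delta_ir_i$.

The nonnegative function $h_{4r_i}-h_{r_i/2}$ is 2-Lipschitz, so its integral over the unit ball is at least $c\Delta_i^{N+1}$. As $4r_{i+3}\le r_i/2$, the sum of these functions over $i$ is at most 3. Thus $\sum_i\Delta_i^{N+1}\le C$. The arithmetic-geometric mean inequality gives the bound on $r_i$. □

### 3.2. Sharp sections of the objective

Let $\psi:=f+\frac12|\cdot|^2$. Its conjugate is $\Psi=\frac12|\cdot|^2-f^p$, and $\nabla\Psi=p$. For a splitting $x=(u,v)$ of the coordinates into two groups, possibly empty, define

$$S(u,w):=\min_v\{\psi(u,v)-\langle w,v\rangle\},\quad\text{so that}\quad\Psi(z)=\max_u\{\langle z_u,u\rangle-S(u,z_v)\}.\tag{19}$$

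This is a coordinate version of the $\mathcal U$-Lagrangian [9]. The next proof also uses a classical idea: a gradient map of constant rank is constant along affine leaves [7].

**LEMMA 3.2.** *There are a splitting, a rational vector $d$ with $|d|\le1$, an integer $b\ge2$ and constants $\mu,C_j>0$ with the following property. Let $\rho>0$ be small enough, put $\lambda:=\rho^b$, and let*

$$|z^0-\bar x-\rho d|\le\rho^2.\tag{20}$$

*Then, for $(u,w)$ at distance less than $\lambda^2/8$ from $(p_u(z^0),z^0_v)$:*

(i) *$S$ is $C^\infty$, with $|D^jS(u,w)|\le C_j\lambda^{-2j}$ for $j\ge1$;*

(ii) *the minimum in* (19) *is attained at a point $\bar v\in B(p_v(z^0),\lambda)$, and*

$$\psi(u,v)-\langle w,v\rangle\ge S(u,w)+\mu|v-\bar v|\quad\text{for all }v.$$

*Proof.* Let $\Omega$ be an open ball centered at $\bar x$ on which $\Psi$ is analytic. Let $r$ be the largest rank of $\nabla^2\Psi$ on $\Omega$, and $b_0$ the least order of vanishing at $\bar x$ of its $r\times r$ minors. An empty minor equals 1.

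A positive semidefinite matrix $A$ satisfies $(\det A_{IJ})^2\le\det A_{II}\det A_{JJ}$. So the order $b_0$ is attained by a principal minor $\det\Psi_{uu}$, and this defines the splitting. Choose $d$ at which the leading homogeneous form of this minor is nonzero, and put $b:=b_0+2$.

On $B(z^0,\lambda)$ we then have $\det\Psi_{uu}\ge c\rho^{b_0}$, while all $r\times r$ minors are $O(\rho^{b_0})$. Using $0\preceq\nabla^2\Psi\preceq I$, Cramer's rule, and the maximality of $r$, we obtain on this ball

$$\Psi_{uu}\succeq\lambda I,\qquad|\Psi_{uu}^{-1}\Psi_{uv}|\le C,\qquad\Psi_{vv}-\Psi_{vu}\Psi_{uu}^{-1}\Psi_{uv}=0.\tag{21}$$

The function $\Psi(\cdot,w)-\langle u,\cdot\rangle$ is $\lambda$-strongly convex on $B(z^0_u,\lambda/2)$. Its gradient at the center has norm at most $\lambda^2/4$, so it has an interior minimizer. This defines $\zeta=\zeta(u,w)\in B(z^0,\lambda)$ with $\zeta_v=w$ and $p_u(\zeta)=u$. The map $\zeta$ is smooth by the implicit function theorem. Since $p(\zeta)$ minimizes $\psi-\langle\zeta,\cdot\rangle$,

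$$\bar v=p_v(\zeta),\qquad S=\langle\zeta_u,u\rangle-\Psi(\zeta),\qquad\nabla S=(\zeta_u,-p_v(\zeta)).$$

We have $D\zeta=O(\lambda^{-1})$. For $j\ge2$, differentiating $p_u(\zeta)=u$ expresses $\Psi_{uu}D^j\zeta_u$ through products of at least two derivatives of $\zeta$, of total order $j$, with bounded coefficients. By induction $D^j\zeta=O(\lambda^{1-2j})$, which gives (i).

By the last relation in (21), $p(\zeta(u,w))$ does not depend on $w$. Take a unit vector $e$ in the $v$-space and a small $\tau>0$, and set

$$\pi:=\bigl(\zeta(u,w+\tau e)-\zeta(u,w)\bigr)/\tau.$$

Then $\pi_v=e$, and $|\pi|\le1+C$ by (21). The convex function $\Psi$ has the same gradient at $\zeta$ and at $\zeta+\tau\pi$, so it is affine between these points. By analyticity, it is affine on the whole intersection of their line with $\Omega$. Hence

$$\Psi(\zeta+\mu\pi)=\Psi(\zeta)+\mu\langle p(\zeta),\pi\rangle,$$

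with $\mu>0$ depending only on $\Omega$ and $C$. Fenchel's inequality at $\zeta+\mu\pi$ now reads

$$\psi(u,v)-\langle w,v\rangle\ge S(u,w)+\mu\langle e,v-\bar v\rangle.$$

Maximizing over $e$ proves (ii). □

### 3.3. A superlinear method

For $m\ge2$, the *$m$-grid* of a cube is its regular grid with $m$ points per side. The *$m$-fit* of data on this grid is their least-squares polynomial of total degree less than $m$.

**LEMMA 3.3.** *Let a cube of center $c$ and half-side $\tau$ lie in $B(c,R)$. Let $\phi$ be $C^m$, with $|D^m\phi|\le A$ on this ball. Let $\Pi$ be the $m$-fit of values of $\phi$ known to within $A\tau^m$. Then, on the ball,*

$$|\Pi-\phi|\le CAR^m,\qquad|\nabla\Pi-\nabla\phi|\le CAR^{m-1},$$

*where $C$ depends only on $m$ and $N$.*

*Proof.* Let $\Pi_0$ be the Taylor polynomial of degree $m-1$ of $\phi$ at $c$. The data differ from $\Pi_0$ by $O(A\tau^m)$. The fit is linear and reproduces $\Pi_0$. By scaling, the coefficients of degree $j$ of $\Pi-\Pi_0$, expanded at $c$, are $O(A\tau^{m-j})$. Since $\tau\le R$, Taylor's theorem gives the result. □

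The data of the following algorithm are a splitting, integers $b$ and $m$, and rational values of $d,\mu,G,\rho,z^0,x^0$.

- **Local Algorithm (LA):**

STEP 1: Put $\lambda:=\rho^b$. Let $K=K_u\times K_w$ be the cube of center $(x^0_u,z^0_v)$ and half-side $\lambda^3$. On its $4m$-grid, evaluate $S$ to within $\lambda^{4m}$ by (SM), started at $x^0_v$. If there is no variable $v$, one call per point suffices. Let $\tilde S$ be the $4m$-fit.

STEP 2: On the cube of center $z^0$ and half-side $\lambda^4$, let $\Pi$ be the $m$-fit of

$$z\mapsto\tfrac12|z|^2-\max_{u\in K_u}\{\langle z_u,u\rangle-\tilde S(u,z_v)\}.$$

STEP 3: Let $\hat x$ minimize $\Pi$ on $B(z^0,2\rho)$, and call the oracle at $\hat x$.

STEP 4: Set successively $z^0:=\hat x+\rho^2d$, $x^0:=z^0-\nabla\Pi(z^0)$ and $\rho:=\rho^2$. Go to Step 1.

**THEOREM 3.4.** *For each $N$ there is one deterministic method* (BB) *with the following property. Let $f:\mathbb R^N\to\mathbb R$ be convex, with a unique minimizer near which $f^p$ is real analytic. Then there is $c>0$, depending on $f$, such that, whichever subgradients the oracle returns,*

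$$e_n\le\exp(-cn\log n)\qquad\text{for all large }n.$$

*Proof.* We first show that (LA) has this rate for suitable data. The analytic function $f^p-\bar f\ge0$ has an isolated zero at $\bar x$. By the Łojasiewicz inequality [1], there are $q,c_1>0$ with

$$f^p(z)-\bar f\ge c_1|z-\bar x|^q\quad\text{near }\bar x.$$

Take the splitting, $d$, $b$ and a rational $\mu$ from Lemma 3.2, and choose $m>\max\{4q,8b+1\}$. Take $G\ge\mu$ so large that the second part of (18) holds for all the subproblems of Lemma 3.2 (ii). Take $\rho$ small, and choose $z^0,x^0$ satisfying (20) and

$$|x^0-p(z^0)|\le\rho^{4b}.\tag{22}$$

We check that an iteration preserves (20) and (22). The constants below do not depend on $\rho$.

The ball circumscribed about $K$ lies in the region of Lemma 3.2. Lemma 3.3, with order $4m$ and $A=C\lambda^{-8m}$, gives $|\tilde S-S|\le C\lambda^{4m}$ on $K$.

For $z$ in the cube of Step 2, the maximum in (19) is attained at $p_u(z)$. This point lies in $K_u$, by (22) and nonexpansiveness. So the data of Step 2 are values of $f^p$ to within $C(\lambda^4)^m$. Lemma 3.3 gives

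$$|\Pi-f^p|\le C\rho^m,\qquad|\nabla\Pi-\nabla f^p|\le C\rho^{m-1}\qquad\text{on }B(z^0,3\rho).$$

Since $\bar x\in B(z^0,2\rho)$, we get $f^p(\hat x)-\bar f\le2C\rho^m$. Hence $|\hat x-\bar x|\le\rho^4$ for small $\rho$, which is (20) for $\rho^2$. The new $z^0$ lies in the ball above. So the new $x^0$ differs from $p(z^0)$ by at most $C\rho^{m-1}\le\rho^{8b}$, which is (22) for $\rho^2$.

Put $L:=\log(1/\rho)$. By Lemmas 3.1 and 3.2 (ii), an iteration takes $O(L/\log L)$ calls, and it produces $f(\hat x)-\bar f\le Ce^{-4L}$. Since $L$ doubles at each iteration, the total number of calls up to the end of the next iteration is also $O(L/\log L)$. This is the announced rate.

It remains to dispense with the data, which we do by interleaving, as in universal search [11]. The possible data sets are countable. Enumerate them, and give to the run with the $l$-th data set the calls numbered $2^{l-1}(2i-1)$, $i\ge1$. Runs with unsuitable data are still well defined, and cannot increase (3). A run with suitable data receives a fixed positive fraction of the calls, which only changes $c$. □

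### 3.4. Optimality of the rate

**PROPOSITION 3.5.** *Let $N\ge1$. For every deterministic method* (BB) *there is a finite convex function, with a unique minimizer near which $f^p$ is a positive definite quadratic, and an oracle for it, such that*

$$e_n\ge\exp(-Cn\log(n+1))\qquad\text{for all }n\ge1.$$

*Here $C$ is an absolute constant.*

*Proof.* As in Theorem 2.5, extra variables are handled by adding a quadratic, so let $N=1$. Put

$$r_1:=1,\qquad r_{i+1}:=\frac{r_i}{13(i+1)(i+2)},\qquad\kappa_i:=1+\frac1{i+1},\qquad t_0:=0.$$

On receiving $x_i$, choose $t_i\in\{t_{i-1},t_{i-1}+2r_i\}$ with $|x_i-t_i|\ge r_i$, and define

$$H_i(x):=\kappa_i(|x-t_i|-4r_{i+1}).$$

Return the value and the right derivative of $\max_{l\le i}H_l$ at $x_i$. Let $f:=\sup_lH_l$.

For $l>i$ we have $|t_l-t_i|\le4r_{i+1}$, and so $H_l(x)\le\kappa_{i+1}(|x-t_i|+4r_{i+1})$. At $x_i$, the function $H_i$ exceeds this bound by at least

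$$(\kappa_i-\kappa_{i+1})r_i-12r_{i+1}=r_{i+1}>0.$$

Thus $f=\max_{l\le i}H_l$ near $x_i$, and the answers are correct.

With $\bar x:=\lim t_i$, we have $f(\bar x)=0$ and $f(x)\ge|x-\bar x|$. Hence $f^p(x)=\frac12|x-\bar x|^2$ for $|x-\bar x|\le1$. Finally, $f(x_i)\ge r_i-4r_{i+1}\ge r_i/2$, which gives the bound. □

## 4. Conclusion

Smoothness of the Moreau-Yosida regularization makes proximal steps converge fast, but it does not control their cost. In dimension at least three, even a $C^\infty$ regularization with a positive definite Hessian guarantees no better than linear convergence in oracle calls, a rate already available for arbitrary convex functions. A superlinear theorem for black-box implementations of the patterns in [3], counting null steps, must therefore assume more. Analyticity near a unique minimizer makes superlinear convergence possible, and the deterministic complexity for accuracy $\varepsilon$ is then of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

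We have not settled the $C^\infty$ case for $N\le2$, nor the intermediate Gevrey classes. The method of Theorem 3.4 is conceptual: its grids and its enumeration of data give very large constants. Whether a practical bundle method can reach the same rate under the same assumption remains open.
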